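# A Sharp Threshold for the Minimax Optimality of Linear Tracking under Independent Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well any algorithm can track the minimizer of an isotropic stochastic quadratic in $\mathbb R^d$. The minimizer moves by at most $K$ per step, and the observations are independent, with total variance $\sigma^2$ and otherwise unknown, time-varying laws. We prove that a linear method attains the minimax asymptotic mean squared error among all algorithms if and only if $\sigma^2/K^2\le\max\{1,\binom d3\}$. In particular, in the *high drift-to-noise regime* $\sigma^2\le K^2$, the minimax error is exactly $\sigma^2(K^2+\sigma^2)/(K^2+2\sigma^2)$. No heavy ball method with constant parameters attains this value, and in this regime no algorithm lowers the worst-case error of tuned stochastic gradient descent by more than one sixteenth. Above the threshold, a nonlinear method is strictly better than every linear one, by a fraction of at most $\min\{1/5,3/(d+2)\}$.

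**Keywords** Stochastic gradient descent · Stochastic heavy ball · Time-varying optimization · Minimax lower bounds

**Mathematics Subject Classification** 65K05 · 62C20

## 1 Introduction

### 1.1 Tracking in the Dynamic Case

Bernardi, Lanconelli and Lauria [2] consider the time-varying objectives

$$\mathfrak l(t,x)=\tfrac12\,\mathbb E\|x-X_t\|^2, \tag{1}$$

where the $X_t$ are independent with variance $\sigma^2$, and the minimizer $x_t^*=\mathbb E X_t$ moves by at most $K$ per step. On (1), the Stochastic Heavy Ball (SHB) method reads

$$x_{t+1}=(1-\alpha)x_t+\alpha X_{t+1}+\gamma(x_t-x_{t-1}),\qquad x_1=X_1,\quad x_2=X_2. \tag{2}$$

Nesterov's method is a reparametrization of (2), and $\gamma=0$ gives Stochastic Gradient Descent (SGD). It is shown in [2] that, when $\sigma^2\le K^2$, momentum improves on the SGD bound of [1] at every fixed learning rate $\alpha\in(0,1)$. We ask how much further the error can be reduced, under the same assumptions, by an arbitrary algorithm.

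The existing theory of tracking does not settle this. Upper bounds for SGD under drift are given in [4]. Lower bounds for several models of drift appear in [3, 11, 14, 17], and these match the upper bounds at best up to constant factors. On (1), the whole advantage of one well-tuned method over another lies in the constant. Moreover, for small learning rates momentum acts like a rescaled step size [18], so the comparison should be made after tuning.

### 1.2 Linear and Nonlinear Minimax Estimation

Tracking $x_t^*$ amounts to estimating a Lipschitz regression function at an endpoint. The best *linear* estimators for such problems go back to Legostaeva and Shiryaev [12] and Sacks and Ylvisaker [16]. Sacks and Strawderman [15] showed that linear minimax estimators can be improved by nonlinear ones. For scalar Gaussian noise, the method of hardest one-dimensional subproblems [5, 6, 9] shows that the linear minimax risk is at most $1.25$ times the minimax risk. These are the closest results we know of.

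The model of [2] fixes only the variance of the noise. We show that this makes an exact answer possible. For independent noise with total variance $\sigma^2$ and unknown, time-varying laws, the best linear method is minimax among all algorithms precisely when

$$\frac{\sigma^2}{K^2}\le\max\Big\{1,\binom d3\Big\}.$$

For $d\le3$ this is the condition $\sigma^2\le K^2$. In [2] that condition is a convenient sufficient one for momentum to help. Here it is the exact boundary of the optimality of linear methods.

Two classical ideas enter the proofs. The first is the use of two-point laws to prove the exact minimaxity of an affine estimator, as in Hodges and Lehmann [8]. The second is that the error of an optimal equivariant estimator has zero regression on the differences of the data. Kagan, Linnik and Rao [10] showed that, for the mean of at least three i.i.d. observations, this property forces normality. We need a rigidity statement for *mixtures* of non-identically distributed product laws, and most of the work goes into it. For the related question of when nonlinear *unbiased* estimators can beat linear ones, see [13].

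## 2 Statement of the Main Results

Fix $d\ge1$ and known constants $\sigma,K>0$, and put $R:=\sigma^2/K^2$.

**Assumption 2.1** The vectors $X_1,X_2,\ldots\in\mathbb R^d$ are independent, and their means $x_t^*$ satisfy

$$\mathbb E\|X_t-x_t^*\|^2=\sigma^2,\qquad \|x_{t+1}^*-x_t^*\|\le K\qquad\text{for all }t.$$

For $d=1$ this is exactly the model of [2]. A stochastic gradient $x-X_t$ of (1) carries the same information as $X_t$. We therefore call a *tracker* any sequence $x_t=F_t(X_1,\dots,X_t,\omega)$, where $F_t$ is measurable and $\omega$ is an independent random seed. A tracker is *linear* if each $F_t$ is a deterministic affine function of the observations. Define

$$\mathcal E(x):=\sup\ \limsup_{t\to\infty}\mathbb E\|x_t-x_t^*\|^2,\qquad \mathcal M_d:=\inf_x\mathcal E(x),$$

where the supremum is over all laws satisfying Assumption 2.1 and the infimum is over all trackers.

Let $\nu>1$ be the unique solution of

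$$\sum_{j\ge0}j(\nu-j)_+=R, \tag{3}$$

and set

$$n:=\lceil\nu\rceil,\quad b_j:=(\nu-j)_+,\quad S:=\sum_jb_j,\quad w_j:=\frac{b_j}{S},\quad \mathcal L:=\frac{\sigma^2\nu}{S}.$$

The *triangular tracker* is $\bar x_t:=\sum_{j<n}w_jX_{t-j}$, for $t\ge n$. The following benchmark is the tracking form of the classical linear theory [12, 16].

**Proposition 2.1** *Under Assumption 2.1, $\mathcal E(\bar x)=\mathcal L$, and every linear tracker satisfies $\mathcal E(x)\ge\mathcal L$.*

Our first theorem gives lower bounds for all trackers. Write

$$R_d:=\max\Big\{1,\binom d3\Big\}.$$

**Theorem 2.1** *Under Assumption 2.1 the following hold.*

*(i) If $R\le R_d$, then $\mathcal M_d=\mathcal L$. In particular, if $\sigma^2\le K^2$, then in every dimension*

$$\mathcal M_d=\sigma^2\,\frac{K^2+\sigma^2}{K^2+2\sigma^2}, \tag{4}$$

*and this value is attained by $\bar x_t=X_t-\frac{\sigma^2}{K^2+2\sigma^2}(X_t-X_{t-1})$.*

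*(ii) For every $R$, we have $\mathcal M_d\ge\max\{\frac45,\frac{d-1}{d+2}\}\,\mathcal L$.*

Part (ii) follows from standard Gaussian arguments, and its constant $4/5$ is that of [6]. Our second theorem shows that the range in part (i) cannot be enlarged in any dimension.

**Theorem 2.2** *Under Assumption 2.1, if $R>R_d$, then $\mathcal M_d<\mathcal L$. A strict improvement is achieved by a deterministic, time-invariant, continuous function of the last $n+2$ observations.*

Let $\mathcal E_{HB}$ be the infimum of $\mathcal E(x)$ over the methods (2) with $(\alpha,\gamma)\in\mathbb R^2$, and let $\mathcal E_S$ be the same infimum with $\gamma=0$.

**Corollary 2.1** *Under Assumption 2.1, for all $R$ and $d$,*

$$\mathcal M_d\le\mathcal L<\mathcal E_{HB}\le\mathcal E_S\le\tfrac98\mathcal L .$$

*If $\sigma^2\le K^2$, then $\mathcal E_S\le\frac{16}{15}\mathcal M_d$.*

### 2.1 Interpretation of the Bounds

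For $d=1,\dots,7$ the thresholds $R_d$ are $1,1,1,4,10,20,35$. At an integer $\nu=k$, the left side of (3) equals $\binom{k+1}3$. Since it increases with $\nu$,

$$R\le R_d\iff n=2\ \text{ or }\ d\ge n+1. \tag{5}$$

The two alternatives correspond to two ways of making nonlinear processing useless. When $n=2$, the observations can be binary, and every odd function of two signs is linear. When $d\ge n+1$, the drift and the $n$ noise vectors can occupy mutually orthogonal, unknown directions. Theorem 2.2 shows that in all other cases nonlinear processing helps.

As an illustration, take $\sigma=K=1$. SGD with $\alpha=3/4$ has error $32/45\approx0.711$. The momentum bound of [2, Theorem 4.1] with $\sqrt\alpha=0.85$ is about $0.696$. By (4), the best error any algorithm can guarantee is $2/3$.

### 2.2 Limitations

The worst case in Assumption 2.1 includes noise laws that change with time. For $d>1$, only the trace of the covariance is prescribed. We do not claim the threshold for Gaussian noise, for identically distributed noise, or for a prescribed covariance matrix when $d>1$. Above the threshold we bound $\mathcal M_d$ but do not compute it. The tracker of Theorem 2.2 comes from a minimax theorem; Remark 4.1 gives an explicit form for $d=1$ and $R>20$.

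## 3 Proof of Proposition 2.1 and Theorem 2.1

From now on we rescale so that $K=1$ and $\sigma^2=R$. Put $m:=\sum_jjw_j$. Equation (3) gives

$$m=\frac{\sigma^2}{S},\qquad\sum_jb_j^2=\nu S-\sigma^2,\qquad \sigma^2\sum_jw_j^2+m^2=\mathcal L. \tag{6}$$

### 3.1 Step One

The bias of the triangular tracker is

$$\mathbb E\bar x_t-x_t^*=-\sum_{i=1}^{n-1}\Big(\sum_{j\ge i}w_j\Big)(x^*_{t-i+1}-x^*_{t-i}).$$

The coefficients in parentheses are positive and sum to $m$. By (6),

$$\mathbb E\|\bar x_t-x_t^*\|^2\le\mathcal L. \tag{7}$$

This remains true if the variances are at most $\sigma^2$. Equality holds exactly when the last $n$ variances equal $\sigma^2$ and the last $n-1$ increments equal a common unit vector.

### 3.2 Step Two

A *ramp* consists of a vector $v$ with $\|v\|\le1$ and $n$ centered laws with second moment $\sigma^2$. It generates observations

$$V_j=b_jv+\varepsilon_j,\qquad 0\le j<n,$$

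where the $\varepsilon_j$ are independent with these laws. Its target is $\nu v=\mathbb EV_0$.

Ramps can be concatenated. Let $t_k=(2k-1)n$, and on the $k$th block of times set

$$x^*_{t_k+i}=b_{|i|}v_k,\qquad -n<i\le n.$$

Use the $j$th noise law of the $k$th ramp at time $t_k-j$, and a fixed admissible noise law on the rest of the block. Since $b_n=0$ and $|b_j-b_{j+1}|\le1$, Assumption 2.1 holds.

**Lemma 3.1** *Fix a tracker. Suppose that, for all large $k$ and every choice of the first $k-1$ ramps, the supremum of $\mathbb E\|x_{t_k}-x^*_{t_k}\|^2$ over the $k$th ramp is at least $r$. Then $\mathcal E(x)\ge r$.*

*Proof* Choose the ramps successively so that, for large $k$, the error at time $t_k$ is at least $r-1/k$. Later choices do not affect earlier errors. $\square$

Once the earlier ramps are fixed, the earlier observations act only as an independent seed. Hence every minimax or Bayes lower bound for randomized estimation of $\nu v$ from one ramp is a lower bound for $\mathcal M_d$.

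On a ramp, the error of the triangular tracker is $Z/S$, where

$$Z:=\sum_{j<n}b_j\varepsilon_j-\sigma^2v. \tag{8}$$

If $\|v\|=1$, then $\mathbb E\|Z/S\|^2=\mathcal L$.

Fix a unit vector $\mathbf i$. Draw $v=\pm\mathbf i$ with equal probabilities, and take $N(0,\sigma^2)$ noise along $\mathbf i$. Then $\mathbb EZ=0$ and $\mathbb E[ZV_j^\top]=0$, and $Z$ is independent of the earlier observations. Averaging over $v$, every linear tracker therefore satisfies

$$\mathbb E\|x_{t_k}-x^*_{t_k}\|^2=\mathcal L+\mathbb E\|x_{t_k}-\bar x_{t_k}\|^2. \tag{9}$$

Together with (7) and Lemma 3.1, this proves Proposition 2.1.

### 3.3 Step Three

For Theorem 2.1(i) it suffices to find a random ramp with $\|v\|=1$ and

$$\mathbb E[Z\mid V_0,\dots,V_{n-1}]=0. \tag{10}$$

Indeed, the triangular estimate is then the posterior mean of $\nu v$, and the Bayes risk is $\mathcal L$. By (5) there are two cases.

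*Case $n=2$.* We work on the line spanned by $\mathbf i$. Let $v=\pm1$ be a fair sign. Given $v$, let $V_0,V_1$ be independent, with

$$V_j\in\Big\{\pm\sqrt{b_j^2+\sigma^2}\Big\},\qquad\mathbb E[V_j\mid v]=b_jv.$$

Each conditional variance is $\sigma^2$, so this is a ramp. The law of $(v,V_0,V_1)$ is symmetric under a global change of sign. Hence $\mathbb E[Z\mid V_0,V_1]$ is an odd function on the four possible values of $(V_0,V_1)$.

Such functions form a two-dimensional space, spanned by $V_0$ and $V_1$. Since $\mathbb E[ZV_j]=b_j\sigma^2-\sigma^2b_j=0$ for $j=0,1$, we obtain (10). In this case $\nu=1+R$ and $S=1+2R$, which gives (4).

*Case $d\ge n+1$.* Let $v,f_0,\dots,f_{n-1}$ be the first $n+1$ columns of a Haar orthogonal matrix. Given these, let $\varepsilon_j=\pm\sigma f_j$ with independent fair signs. Then, with probability one,

$$\langle Z,V_j\rangle=b_j\sigma^2-\sigma^2b_j=0\qquad\text{for all }j<n.$$

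Absorbing the signs into the Haar matrix, we can write

$$(Z,V_0,\dots,V_{n-1})=(Oz,Oy_0,\dots,Oy_{n-1}),$$

where $O$ is Haar and $z,y_j$ are deterministic with $z\perp y_j$. Let $J$ be the reflection that sends $z$ to $-z$ and fixes $z^\perp$. Since $OJ$ is also Haar, $(Z,V)$ and $(-Z,V)$ have the same law. This proves (10).

### 3.4 Step Four

We prove part (ii). Put $s^2=\sigma^2/\sum b_j^2$, so that $\mathcal L=\nu^2s^2/(1+s^2)$ by (6). For i.i.d. Gaussian noise, $Y=\sum b_jV_j/\sum b_j^2$ is sufficient for $v$.

First take $v=\tau\mathbf i$ with $|\tau|\le1$, and noise along $\mathbf i$. By [6], the minimax squared-error risk for estimating $\tau\in[-1,1]$ from one $N(\tau,s^2)$ observation is at least $\frac45s^2/(1+s^2)$. Thus $\mathcal M_d\ge\frac45\mathcal L$.

Next let $d\ge2$, let $v$ be uniform on the unit sphere, and take $N(0,\sigma^2I/d)$ noise. By symmetry, $\mathbb E[v\mid Y]$ lies on the line $\mathbb RY$. The squared distance from $v$ to this line is $A/\|Y\|^2$, where $A=\|Y\|^2-\langle v,Y\rangle^2$.

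The variable $A$ has law $(s^2/d)\chi^2_{d-1}$ and is independent of $\langle v,Y\rangle\sim N(1,s^2/d)$. By Cauchy–Schwarz,

$$\mathbb E\frac A{\|Y\|^2}\ge\frac{(\mathbb EA)^2}{\mathbb E[A\|Y\|^2]}=\frac{(d-1)s^2}{d+(d+2)s^2}\ge\frac{d-1}{d+2}\cdot\frac{s^2}{1+s^2}.$$

Multiplying by $\nu^2$ completes the proof of Theorem 2.1. $\square$

## 4 Proof of Theorem 2.2

By (5), the hypothesis says that $n\ge3$ and $d\le n$. The following special case shows the mechanism.

**Remark 4.1** Let $d=1$ and $R>20$, so that $n\ge6$. Put $e=\bar x_t-x_t^*$ and

$$\phi=(X_t-X_{t-1})(X_{t-2}-X_{t-3})(X_{t-4}-X_{t-5}).$$

By independence, $\mathbb Ee^2$, $\mathbb E[e\phi]$ and $\mathbb E\phi^2$ involve only the first two moments of the noise. They are polynomials in the last $n-1$ increments of $x^*$, which range over a compact cube.

The first of them reaches $\mathcal L$ only when all these increments equal $v=\pm1$. There $\mathbb Ee=-mv$, and each factor of $\phi$ has mean $v$ and covariance $\sigma^2/S=m$ with $e$. Hence $\mathbb E[e\phi]=3m-m>0$. By compactness, $\mathcal E(\bar x-\delta\phi)<\mathcal L$ for all sufficiently small $\delta>0$.

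To reach the exact threshold we show that, if no improvement exists, then some mixture of admissible laws makes the triangular error orthogonal to every correction. We then prove that such a mixture needs $n+1$ dimensions.

### 4.1 Step One

Put $N=n+1\ge4$. Let $\Lambda$ be the set of configurations

$$\lambda=(\theta_0,\dots,\theta_N,P_0,\dots,P_N),$$

where $\theta_0=0$, $\|\theta_j-\theta_{j-1}\|\le1$, and each $P_j$ is a centered law on $\mathbb R^d$ with second moment at most $\sigma^2$. With the weak topology on laws, $\Lambda$ is compact and metrizable. Indeed, the moment bound gives tightness, preserves means under weak limits, and is itself preserved by Fatou's lemma.

Given $\lambda$, let $V_j=\theta_j+\varepsilon_j$ with independent $\varepsilon_j\sim P_j$. In this section $V_j$ represents $X_{t-j}-x_t^*$. Write

$$\mathbf D=(V_1-V_0,\dots,V_N-V_0),\qquad e=\sum_{j<n}w_jV_j.$$

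Let $T$ be the coordinatewise median of $V_0,\dots,V_4$. If a coordinate of $T$ exceeds $4+y$ in modulus, then at least three of $\varepsilon_0,\dots,\varepsilon_4$ exceed $y$ in norm. This has probability at most $10\sigma^6/y^6$. Therefore

$$\sup_{\lambda\in\Lambda}\mathbb E_\lambda\|T\|^4<\infty. \tag{11}$$

For a bounded continuous $\mathbb R^d$-valued function $g$, put $\rho(g,\lambda)=\mathbb E_\lambda\|T+g(\mathbf D)\|^2$. The tracker

$$x_t=\operatorname{med}(X_t,\dots,X_{t-4})+g(X_{t-1}-X_t,\dots,X_{t-N}-X_t)$$

satisfies $\mathcal E(x)\le\sup_\lambda\rho(g,\lambda)$. It is thus enough to derive a contradiction from

$$\inf_g\sup_\lambda\rho(g,\lambda)\ge\mathcal L. \tag{12}$$

**Lemma 4.1** *If (12) holds, there is a random configuration $\lambda$ with the following properties.*

*(a) $\mathbb E[e\mid\mathbf D]=0$.*

*(b) Almost surely, there is a unit vector $v$ such that $\theta_j=-jv$ and $\mathbb E[\|\varepsilon_j\|^2\mid\lambda]=\sigma^2$ for all $j<n$.*

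*(c) $\mathbb E\|\varepsilon_j\|^4<\infty$ for all $j<n$.*

*Proof* The function $\rho$ is convex in $g$. By (11) and uniform integrability, it is continuous in $\lambda$.

We use Fan's minimax theorem [7] in the following form. If $\Pi$ is compact and convex, and a real function $F(g,\pi)$ is convex in $g$ and continuous and affine in $\pi\in\Pi$, then $\inf_g\max_\pi F=\max_\pi\inf_gF$.

Apply this to $F=\int\rho(g,\lambda)\,\pi(d\lambda)$, with $\Pi$ the probability measures on $\Lambda$, and draw $\lambda$ from a maximizing $\pi$. Bounded continuous functions are dense in $L^2$ of the law of $\mathbf D$. So (12) gives

$$\mathcal L\le\mathbb E\big\|T-\mathbb E[T\mid\mathbf D]\big\|^2.$$

Both $e$ and $T$ commute with translations of the data, so $e-T$ is a function of $\mathbf D$. Hence $T-\mathbb E[T\mid\mathbf D]=e-\mathbb E[e\mid\mathbf D]$, and

$$\mathcal L\le\mathbb E\|e\|^2-\mathbb E\big\|\mathbb E[e\mid\mathbf D]\big\|^2.$$

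Now (7) and its equality case give (a) and (b). It follows that $e=T-\mathbb E[T\mid\mathbf D]$, which is in $L^4$ by (11). Finally,

$$w_j\varepsilon_j=\mathbb E[e\mid\lambda,\varepsilon_j]-\mathbb E[e\mid\lambda],$$

which gives (c). $\square$

### 4.2 Step Two

We work under the mixture of Lemma 4.1. Unless stated otherwise, indices range over $\{0,\dots,n-1\}$, so that $b_j>0$ and $b_p-b_q=q-p$. By (b), $Se$ is the vector $Z$ of (8). By (a),

$$\mathbb E\langle Z,\phi\rangle=0 \tag{13}$$

for every function $\phi$ of $\mathbf D$ with $\mathbb E[\|Z\|\|\phi\|]<\infty$. We call such a $\phi$ a *test*.

Set $U=-\nu v-V_n$ and

$$Y_j:=V_j-V_n=b_jv+\varepsilon_j+U.$$

Each $Y_j$ is a function of $\mathbf D$. Given $\lambda$, the vector $U$ is independent of $\varepsilon_0,\dots,\varepsilon_{n-1}$ and has uniformly bounded second moment. By (c),

$$\mathbb E\Big[(1+\|U\|)^2\Big(1+\sum_j\|\varepsilon_j\|\Big)^4\Big]<\infty.$$

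This justifies all the tests and expectations in this step. Write

$$a_j=\langle v,\varepsilon_j\rangle,\quad u_j=\langle U,\varepsilon_j\rangle,\quad c_j=\|\varepsilon_j\|^2-\sigma^2,\quad G_{ij}=\langle\varepsilon_i,\varepsilon_j\rangle\quad(i\ne j).$$

Given $(\lambda,U)$, the variables $a_j,u_j,c_j$ are centered functions of $\varepsilon_j$, and $G_{ij}$ is centered in each argument separately. So all of these are orthogonal to functions of $(\lambda,U)$, and *two of them are orthogonal unless they carry the same set of indices*. We apply this rule to the expansion

$$\langle Z,Y_k\rangle=-\sigma^2\langle v,U\rangle+\sum_jb_j(b_ka_j+u_j)+b_kc_k-\sigma^2a_k+\sum_{j\ne k}b_jG_{jk}. \tag{14}$$

In what follows $p,q,k$ are distinct, which is possible because $n\ge3$.

*First test.* Taking $\phi=Y_k$ in (13) gives

$$\mathbb E\langle v,U\rangle=0. \tag{15}$$

*Second test.* Up to a function of $(\lambda,U)$, the variable $\|Y_p\|^2$ equals

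$$B_p:=c_p+2b_pa_p+2u_p.$$

The test $\|Y_p\|^2(Y_q-Y_k)$ gives $(b_q-b_k)b_p\mathbb E[a_pB_p]=0$. The test $\|Y_p\|^2(Y_p-Y_k)$ then gives $b_p\mathbb E[c_pB_p]=0$. Thus

$$\mathbb E[a_pB_p]=\mathbb E[c_pB_p]=0. \tag{16}$$

Define

$$\xi_{pq}:=-\tfrac12c_p-(q-p)a_p.$$

Then $\xi_{pq}$ is orthogonal to $B_p$, and

$$b_qa_p+u_p=\xi_{pq}+\tfrac12B_p,\qquad\xi_{pq}-\xi_{pk}=(k-q)a_p. \tag{17}$$

*Third test.* We have

$$\|Y_p-Y_q\|^2-(q-p)^2-2\sigma^2=-2(\xi_{pq}+\xi_{qp}+G_{pq}).$$

Use this quantity times $Y_k$ as a test. By (14) and (17),

$$b_p\mathbb E[\xi_{pq}\xi_{pk}]+b_q\mathbb E[\xi_{qp}\xi_{qk}]=0.$$

Permuting $p,q,k$, we obtain three numbers whose pairwise sums vanish. Each of them is therefore zero:

$$\mathbb E[\xi_{pq}\xi_{pk}]=0. \tag{18}$$

Put $s_{pq}=\mathbb E\xi_{pq}^2$ and $\tau_{pq}=\mathbb EG_{pq}^2$. By (17) and (18),

$$\mathbb E[a_p\xi_{pq}]=\frac{s_{pq}}{k-q}. \tag{19}$$

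*Fourth test.* Take $\phi=\langle Y_p,Y_q\rangle(Y_p-Y_k)$. Up to a function of $(\lambda,U)$, the factor $\langle Y_p,Y_q\rangle$ equals

$$(\xi_{pq}+\tfrac12B_p)+(\xi_{qp}+\tfrac12B_q)+G_{pq}.$$

By (14), the terms of $\langle Z,Y_p-Y_k\rangle$ with index sets $\{p\}$, $\{q\}$ and $\{p,q\}$ are, respectively,

$$-2b_p\xi_{pk}-\big(\sigma^2+(k-p)b_p\big)a_p,\qquad(k-p)b_qa_q,\qquad b_qG_{pq}.$$

Using (16), (18) and (19) in (13), we obtain

$$b_q(\tau_{pq}+s_{qp})=\frac{\sigma^2+(k-p)b_p}{k-q}\,s_{pq}. \tag{20}$$

### 4.3 Step Three

Suppose $n\ge4$. Fix $p$, and choose three other indices $q<k<l$. Since $\xi_{pj}$ is affine in $j$,

$$\xi_{pk}=\beta\xi_{pq}+(1-\beta)\xi_{pl}\qquad\text{for some }\beta\in(0,1).$$

These three variables are pairwise orthogonal by (18). Taking inner products with $\xi_{pq}$ and with $\xi_{pl}$ shows that both vanish. Hence $a_p=c_p=0$ almost surely.

This holds for every $p$, so all the $s_{pq}$ vanish. By (20), so do all the $\tau_{pq}$. Consequently

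$$v,\ \varepsilon_0/\sigma,\ \dots,\ \varepsilon_{n-1}/\sigma$$

is almost surely an orthonormal family of $n+1$ vectors. This contradicts $d\le n$.

### 4.4 Step Four

It remains to treat $n=3$ and $d\le3$. We regard $\mathbb R^d$ as a subspace of $\mathbb R^3$. Here (3) reads $\sigma^2=b_1+2b_2$. Equation (20) with $(p,q,k)=(0,2,1)$ and $(1,2,0)$ gives

$$b_2(\tau_{02}+s_{20})=-(\sigma^2+b_0)s_{02},\qquad b_2(\tau_{12}+s_{21})=-b_2s_{12}.$$

All six moments are nonnegative, so they all vanish. From $s_{20}=s_{21}=0$ we get $a_2=c_2=0$. Thus, almost surely,

$$\|\varepsilon_2\|=\sigma,\qquad\varepsilon_2\perp v,\ \varepsilon_0,\ \varepsilon_1. \tag{21}$$

Put

$$\eta_0=2v+\varepsilon_0,\qquad\eta_1=v+\varepsilon_1,\qquad\Delta=b_2v+U,$$

so that $Y_1=\eta_1+\Delta$. From $s_{02}=s_{12}=0$ we get

$$\|\eta_0\|^2=4+\sigma^2,\qquad\|\eta_1\|^2=1+\sigma^2. \tag{22}$$

In particular, $\varepsilon_0,\varepsilon_1,\varepsilon_2$ are bounded. By (15), (16) and (17),

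$$\mathbb E\langle v,\Delta\rangle=b_2,\qquad\mathbb E[a_j\langle\varepsilon_j,\Delta\rangle]=\mathbb E[a_j(\xi_{j2}+\tfrac12B_j)]=0\quad(j=0,1). \tag{23}$$

We need one more test. Let

$$D=V_0-V_1=\eta_0-\eta_1,\qquad M=D\times(V_2-V_1)=D\times(\varepsilon_2-\eta_1),$$

and take

$$\phi=\langle M,Y_1\rangle M-\sigma^2\big(\|D\|^2Y_1-\langle D,Y_1\rangle D\big).$$

This is a test because $Z$, $D$ and $M$ are bounded. We have

$$\langle Z,\phi\rangle=\langle Z,M\rangle\langle M,Y_1\rangle-\sigma^2\langle D\times Z,D\times Y_1\rangle.$$

Write $Z=Z'+b_2\varepsilon_2$ and $Q=D\times(Z'+b_2\eta_1)$. By (21), the vectors $Z',D,\eta_1$ lie in the plane $\varepsilon_2^\perp$. Hence $\langle Z',D\times\eta_1\rangle=0$, and $Q$ is parallel to $\varepsilon_2$. It follows that

$$\langle Z,M\rangle=-\langle\varepsilon_2,Q\rangle,\qquad\langle\varepsilon_2,Q\rangle\,\varepsilon_2=\sigma^2Q.$$

Also $\langle M,Y_1\rangle=-\langle\varepsilon_2,D\times Y_1\rangle-\langle D\times\eta_1,Y_1\rangle$. Substituting, we find

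$$\begin{aligned}\langle Z,\phi\rangle={}&\sigma^2b_2\langle D\times\eta_1,D\times Y_1\rangle\\&+\langle\varepsilon_2,Q\rangle\langle D\times\eta_1,Y_1\rangle-\sigma^2b_2\langle D\times\varepsilon_2,D\times Y_1\rangle.\end{aligned}$$

The second line is linear in $\varepsilon_2$, with coefficients depending only on $(\lambda,U,\varepsilon_0,\varepsilon_1)$. Its expectation is zero. So (13) yields

$$0=\mathbb E\langle D\times\eta_1,D\times Y_1\rangle=\mathbb E\|D\times\eta_1\|^2+\mathbb E\langle H,\Delta\rangle, \tag{24}$$

where

$$H=\|D\|^2\eta_1-\langle D,\eta_1\rangle D=\|\eta_0\|^2\eta_1+\|\eta_1\|^2\eta_0-\langle\eta_0,\eta_1\rangle(\eta_0+\eta_1).$$

By (22) and conditional independence,

$$\mathbb E[H\mid\lambda,U]=3\sigma^2v-\mathbb E[a_0\varepsilon_0+2a_1\varepsilon_1\mid\lambda,U].$$

Now (23) gives $\mathbb E\langle H,\Delta\rangle=3\sigma^2b_2>0$, which contradicts (24). Thus (12) fails in every case, and Theorem 2.2 is proved. $\square$

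## 5 Proof of Corollary 2.1

### 5.1 Step One

We first show that $\mathcal E_{HB}>\mathcal L$. For $t-j\ge3$, the coefficient $h_j$ of $X_{t-j}$ in the iterate $x_t$ of (2) satisfies

$$h_0=\alpha,\qquad h_1=(1-\alpha+\gamma)\alpha,\qquad h_j=(1-\alpha+\gamma)h_{j-1}-\gamma h_{j-2}.$$

In (9), bound the last term from below by the variance of $x_{t_k}-\bar x_{t_k}$ given $v$. Lemma 3.1 then gives

$$\mathcal E(x)\ge\mathcal L+\sigma^2\sum_{j=0}^{n+1}(h_j-w_j)^2.$$

Suppose this sum tends to zero along a sequence of parameters. Then $\alpha\to w_0\in(0,1)$, and the formula for $h_1$ shows that $\gamma$ converges too. In the limit, $w_0,\dots,w_{n+1}$ satisfy the recursion above.

We have $w_{n-1}>0$ and $w_n=w_{n+1}=0$. The case $j=n+1$ forces $\gamma=0$, and the case $j=n$ then forces $\alpha=1$. This contradicts $w_0<1$.

### 5.2 Step Two

Take SGD with $\alpha=1/(1+m)$. Its limiting weights $\alpha(1-\alpha)^j$ have mean lag $m$ and sum of squares $1/(1+2m)$. As in Sect. 3.1,

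$$\mathcal E_S\le\frac{\sigma^2}{1+2m}+m^2. \tag{25}$$

Let $f$ be the density equal to $w_j$ on $[j,j+1)$. Its mean is $\mu=m+\frac12$. By Cauchy–Schwarz,

$$2\mu\le\int_0^\infty(3\mu-y)_+f(y)\,dy\le\Big(9\mu^3\sum_jw_j^2\Big)^{1/2}.$$

Thus $1/(1+2m)\le\frac98\sum w_j^2$, and (6) and (25) give $\mathcal E_S\le\frac98\mathcal L$.

Finally, let $R\le1$. Then $m=R/(1+2R)\le\frac13$, the weights are $(w_0,w_1)=(1-m,m)$, and $\mathcal M_d=\mathcal L=\sigma^2(1-m)$. By (6) and (25),

$$\frac{\mathcal E_S}{\mathcal M_d}-1\le\frac{2m^2(1-2m)}{(1+2m)(1-m)}\le\frac1{15}.$$

The last inequality is equivalent to $(1-3m)(1+4m-20m^2)\ge0$, and both factors are nonnegative on $[0,\frac13]$. $\square$
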